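\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cir}[1]{\text{\textcircled{\scriptsize #1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The price of an inexact oracle\\ in convex minimax problems is additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the maximum of $M\ge2$ convex functions over a closed convex subset of a Euclidean space. Each function is available only through its own inexact $(\delta,L)$-oracle, whose defining inequalities hold on the whole space. Let $R$ bound the distance to a solution, let $\kappa=LR^2/\epsilon$ exceed an absolute constant, and let $\delta\le\epsilon/200$. Methods that query all the functions at a common point in every iteration need order $M(\sqrt\kappa+\kappa\delta/\epsilon)$ queries to reach accuracy $\epsilon$. We show that the term caused by inexactness need not be multiplied by $M$. The dimension-free query complexity is
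\[
M\sqrt\kappa+\kappa\delta/\epsilon\quad\text{(deterministic)},\qquad
M\kappa^{1/3}+\sqrt{M\kappa}+\kappa\delta/\epsilon\quad\text{(randomized)},
\]
up to factors $O(\sqrt{\ln M})$ and $O(\ln M)$ respectively. No bound on the gradients is assumed, and only queries are counted. For the average of the functions, the deterministic bound is tight up to a constant. In particular, for large $GR/\epsilon$, the deterministic complexity of minimizing an average of $M$ convex $G$-Lipschitz functions from values and subgradients is $\Theta(MGR/\epsilon+G^2R^2/\epsilon^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper joins two questions that Tyurin \cite{tyurin} treats separately with the mirror triangle method. The first is the minimax problem with $M$ smooth components. Put $\kappa=LR^2/\epsilon$. As in \cite[\S2.3]{nesterov}, this problem is solved in $O(\sqrt\kappa)$ iterations, each of which queries every component. The second is the inexact $(\delta,L)$-oracle of \cite{dgn}, under which a fast method accumulates an error of order $N\delta$ in $N$ iterations. For one function, the best iteration count with such an oracle is of order $\sqrt\kappa+\kappa\delta/\epsilon$ \cite{dgn,igm}. The two settings can be combined through inexact models \cite{model}, but every iteration then costs $M$ queries, and the price of inexactness becomes $M\kappa\delta/\epsilon$.

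We prove that this price has to be paid only once. The table gives query counts in the Euclidean setting of Section~\ref{sec:problem}, for $\delta\le\epsilon/200$ and $\kappa$ above an absolute constant. The lower bounds allow the dimension to be large.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Objective, methods & Lower bound & Upper bound / lower bound\\ \hline
maximum, deterministic & $M\sqrt\kappa+\kappa\delta/\epsilon$ & $O\big(\sqrt{1+(\delta/\epsilon)\ln M}\big)$\\
maximum, randomized & $M\kappa^{1/3}+\sqrt{M\kappa}+\kappa\delta/\epsilon$ & $O(\ln M)$\\
average, deterministic & $M\sqrt\kappa+\kappa\delta/\epsilon$ & $O(1)$\\ \hline
\end{tabular}
\end{center}

For $\delta=\epsilon/200$, the cost $M\kappa$ falls to $M\sqrt\kappa+\kappa$ without randomization and to $M\kappa^{1/3}+\kappa$ with it, up to logarithms of $M$.

The closest work on the maximum concerns randomized methods with an exact oracle and $G$-Lipschitz components. Carmon, Jambulapati, Jin and Sidford \cite{ball} proved the lower bound $M\kappa^{1/3}+\sqrt{M\kappa}$ and later \cite{game} the upper bound $\widetilde O(M\kappa^{1/3}+G^2R^2/\epsilon^2)$. Asi et al.\ \cite{asi} obtained $\widetilde O(M(GR/\epsilon)^{2/3}+G^2R^2/\epsilon^2)$ for nonsmooth components. For averages, randomized variance reduction with a $(\delta,L)$-oracle is analyzed in \cite{rjs}.

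A Lipschitz function admits a $(\delta,L)$-oracle, so our deterministic result also says something about exact nonsmooth problems. There the best deterministic bound we know of, using values and subgradients, is the $O(MG^2R^2/\epsilon^2)$ of the subgradient method; see the comparisons in \cite{ball,gladin}. The known lower bounds are $MGR/\epsilon$ \cite{ws} and $G^2R^2/\epsilon^2$ \cite{ny}. Corollary~\ref{cor:lip} shows that, for averages, their sum is the true complexity.

Section~\ref{sec:problem} states the problem and reduces it to a sequence of phases. Sections~\ref{sec:det} and~\ref{sec:rand} give the deterministic and the randomized method. Section~\ref{sec:lower} states the lower bounds, which come from known constructions and are proved in Appendix~\ref{app}.

\section{The minimax problem with a $(\delta,L)$-oracle}\label{sec:problem}

Let $\R^n$ carry the Euclidean norm, and write $\pi_C$ for the projection onto $C$. The problem is
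\begin{equation}\label{eq:task}
F(x)=\max_{i=1,\dots,M}f_i(x)\to\min_{x\in Q}.
\end{equation}
We assume the following.
\begin{enumerate}
\item $M\ge2$, and every $f_i:\R^n\to\R$ is convex.
\item $Q$ is closed and convex, and a point $x_0\in Q$ is given.
\item $F$ attains its minimum $F_*$ on $Q$ at a point $x_*$ with $\norm{x_*-x_0}\le R$.
\item The functions are available only through the following oracle.
\end{enumerate}

\begin{definition}
A $(\delta,L)$-oracle answers a query $(i,y)$, $y\in Q$, with an affine function $\ell$, called a cut, such that
\begin{equation}\label{eq:oracle}
\ell(v)\le f_i(v)\le \ell(v)+\frac L2\norm{v-y}^2+\delta\qquad\forall v\in\R^n.
\end{equation}
The answer may be chosen adversarially, as a function of the past.
\end{definition}

This is the oracle of \cite{dgn}, with the inequalities required on $\R^n$ and not only on $Q$. A method knows $Q,x_0,R,L,\delta,\epsilon$ and seeks an $\epsilon$-solution, that is, a point $x\in Q$ with $F(x)-F_*\le\epsilon$. Its cost is the number of queries. Auxiliary convex problems built from $Q$ and stored cuts are solved exactly and are not charged.

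In the upper bounds we assume
\begin{equation}\label{eq:range}
\kappa=LR^2/\epsilon\ge1,\qquad 0\le\delta\le\epsilon/200,
\end{equation}
and we replace $Q$ by its intersection with the ball $\norm{x-x_0}\le R$. This does not change $F_*$.

Both methods use the gap reduction scheme of level methods \cite{lan}.

\begin{definition}
A phase with parameter $\gamma>0$ receives a number $c$ and a point $x\in Q$ with $F(x)\le c+\gamma$. It either returns $x'\in Q$ with $F(x')\le c+\gamma/2$, or correctly reports that $F_*>c$.
\end{definition}

\begin{lemma}\label{lem:phases}
An $\epsilon$-solution is found with $M$ queries and one phase for each of the values $\gamma=(3/4)^sLR^2/2$, $s=0,1,\dots$, that exceed $\epsilon/2$.
\end{lemma}

\begin{proof}
Query all components at $x_0$. Let $x$ minimize the maximum of the cuts over $Q$, and let $l$ be the minimal value. By \eqref{eq:oracle} and \eqref{eq:range},
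\[
l\le F_*,\qquad F(x)\le l+2\gamma
\]
with $\gamma=LR^2/2$. While $2\gamma>\epsilon$, run a phase with $c=l+\gamma$. According to its outcome, replace $x$ by $x'$ or $l$ by $c$. In both cases the two inequalities hold with $3\gamma/4$ in place of $\gamma$.
\end{proof}

Within a phase we subtract $c$ from all the functions, so that $c=0$, and we write
\[
K=LR^2/\gamma\ge2,\qquad \chi=\delta/\gamma\le1/100.
\]
The cost of a phase will be bounded by a sum of negative powers of $\gamma$. The total cost is then a sum of geometric series, and has the order of that bound at $\gamma=\epsilon$.

\section{A deterministic triangle method}\label{sec:det}

Both methods use three points on a segment $[x,u]$:
\begin{equation}\label{eq:triangle}
x,\qquad y=(1-\lambda)x+\lambda u,\qquad
x^+=(1-\tau)x+\tau u=(1-\theta)x+\theta y,
\end{equation}
where $\theta=\tau/\lambda\le1$. The ordinary triangle method has $\lambda=\tau$. As in \cite{igm}, a larger $\lambda$ limits the accumulation of $\delta$.

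The difficulty is that $y$ is known only after all the components have been queried. The deterministic method therefore queries them at different points, which are chosen by online gradient descent \cite{zinkevich} competing against the future $y$. Answers obtained at different points are combined by keeping an upper paraboloid for each component.

\begin{mdframed}
\textbf{Given:} $x\in Q$ with $F(x)\le\gamma$. Put
\begin{gather*}
N=\Big\lceil\max\Big\{8\sqrt K,\ 64\sqrt{K\chi\ln M},\ 512K\chi/M\Big\}\Big\rceil,\qquad \tau=1/N,\\
\lambda=\tau+16\chi,\quad \theta=\tau/\lambda,\quad \Delta=R/\sqrt N,\quad \rho=\lambda\Delta,\quad \eta=\frac{\gamma}{16\ln M}.
\end{gather*}

\textbf{Step 0:} Set $z=x_0$. Query each $f_i$ at $x$, and from its cut $\ell$ set $\beta_i=\ell(x)+\delta$, $\sigma_i=\nabla\ell$.

\textbf{Step $k+1$:}
\begin{enumerate}
\item Let $w$ be the probability vector with $w_i\propto\exp((1-\tau)\beta_i/\eta)$. Form a list $i_1,\dots,i_P$ in which $i$ occurs $n_i=\lceil Mw_i\rceil$ times. Put $a_j=w_{i_j}/n_{i_j}$.
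\item Put $Y=\{(1-\lambda)x+\lambda v: v\in Q,\ \norm{v-z}\le\Delta\}$ and $y_1=(1-\lambda)x+\lambda z$. For $j=1,\dots,P$, query $(i_j,y_j)$, call the cut $\ell_j$, and set
\[
g_j=\nabla\ell_j-\sigma_{i_j},\quad
\hat g_j=g_j\mathbf 1\{\norm{g_j}\le4L\rho\},\quad
y_{j+1}=\pi_Y\Big(y_j-\frac{Ma_j}{8L}\hat g_j\Big).
\]
\item Put $C=\{v\in Q:\ell_j(v)\le0\ \forall j\}$. If $C$ is empty, report $F_*>0$. Otherwise set $u=\pi_C(z)$.
\item If $\norm{u-z}>\Delta$, the step is \emph{null}: set $z=u$. At the $N$th null step, report $F_*>0$.
\item Otherwise the step is \emph{serious}. Define $y,x^+$ by \eqref{eq:triangle}, put $d_j=y_j-y$ and $\Gamma_j=\ip{g_j}{d_j}-\norm{g_j}^2/(2L)$, and replace $x,\sigma_i,\beta_i$ by $x^+$ and
\begin{align*}
\sigma_i^+&=\sigma_i+\frac\theta{n_i}\sum_{j:\,i_j=i}(g_j-Ld_j),\\
\beta_i^+&=(1-\theta)\beta_i+\frac\theta{n_i}\sum_{j:\,i_j=i}\Big(\ell_j(y)+\delta+\frac{\theta L}2\norm{d_j}^2+(1-\theta)\Gamma_j\Big).
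\end{align*}
After $2N$ serious steps, return $x$.
\end{enumerate}
\end{mdframed}

Note that $\lambda<1$, $P\le2M$, $a_j\le1/M$ and $\sum_ja_j=1$. In a serious step $y\in Y$, so $\norm{y_1-y}\le\rho$ and $\norm{d_j}\le2\rho$.

The first lemma averages upper paraboloids. It is a counterpart of the averaging of lower paraboloids in \cite{dfr}, and is related to smooth convex interpolation \cite{thg}.

\begin{lemma}\label{lem:parab}
At all times, for every $i$ and every $v\in\R^n$,
\begin{equation}\label{eq:parab}
f_i(x+v)\le\beta_i+\ip{\sigma_i}{v}+\frac L2\norm v^2.
\end{equation}
\end{lemma}

\begin{proof}
After Step 0 this is \eqref{eq:oracle}. Consider a serious step and an index $j$ with $i_j=i$. By \eqref{eq:oracle},
\[
f_i(y+v)\le\beta'+\ip{\sigma'}{v}+\frac L2\norm v^2,\qquad
\beta'=\ell_j(y)+\delta+\frac L2\norm{d_j}^2,\quad\sigma'=\nabla\ell_j-Ld_j.
\]
Put $h=(\sigma_i-\sigma')/L=d_j-g_j/L$. Then
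\begin{align*}
f_i(x^++v)&\le_{\cir1}(1-\theta)f_i(x+v-\theta h)+\theta f_i(y+v+(1-\theta)h)\\
&\le_{\cir2}(1-\theta)\beta_i+\theta\beta'-\theta(1-\theta)\frac L2\norm h^2
+\ip{(1-\theta)\sigma_i+\theta\sigma'}{v}+\frac L2\norm v^2.
\end{align*}
$\cir1$ is convexity together with \eqref{eq:triangle}.

\noindent$\cir2$ follows by inserting the two upper bounds and expanding the squares.

Now substitute $\frac L2\norm h^2=\frac L2\norm{d_j}^2-\Gamma_j$ and average over the $n_i$ indices $j$. This gives \eqref{eq:parab} for $x^+,\beta_i^+,\sigma_i^+$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Put $\vartheta=\theta(1-\theta)$. In a serious step,
\begin{equation}\label{eq:sweep}
\sum_ja_j\Gamma_j\le\frac{4L\rho^2}M,\qquad
\eta\ln\sum_ja_je^{\vartheta\Gamma_j/\eta}\le\frac{4\theta L\rho^2}M.
\end{equation}
Only the second inequality uses $N\ge64\sqrt{K\chi\ln M}$.
\end{lemma}

\begin{proof}
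If $\norm{g_j}>4L\rho$, then $\Gamma_j\le\norm{g_j}(2\rho-\norm{g_j}/(2L))\le0$. So in all cases
\begin{equation}\label{eq:clip}
\Gamma_j\le\ip{\hat g_j}{d_j}-\frac{\norm{\hat g_j}^2}{2L}.
\end{equation}
Since $y\in Y$,
\[
\norm{y_{j+1}-y}^2\le\norm{y_j-y}^2-\frac{Ma_j}{4L}\ip{\hat g_j}{d_j}+\frac{M^2a_j^2}{64L^2}\norm{\hat g_j}^2.
\]
Summing and using $Ma_j\le1$, we get
\begin{equation}\label{eq:regret}
\sum_ja_j\Big(\ip{\hat g_j}{d_j}-\frac{\norm{\hat g_j}^2}{16L}\Big)\le\frac{4L\rho^2}M.
\end{equation}
With \eqref{eq:clip}, this proves the first inequality.

For the second, $\vartheta L\rho^2=\tau^2(\lambda-\tau)LR^2=16K\chi\gamma/N^2\le\eta/16$. Put
\[
t_j=\frac{\vartheta\ip{\hat g_j}{d_j}}\eta,\qquad s_j=\frac{\vartheta\norm{\hat g_j}^2}{4L\eta}.
\]
The bounds $\norm{\hat g_j}\le4L\rho$ and $\norm{d_j}\le2\rho$ give $t_j^2\le s_j\le1/4$. Therefore
\[
e^{\vartheta\Gamma_j/\eta}\le_{\cir1}e^{t_j-t_j^2}e^{-s_j}
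\le_{\cir2}(1+t_j)(1-s_j/2)\le1+t_j-s_j/4.
\]
$\cir1$ follows from \eqref{eq:clip} and $t_j^2\le s_j$.

\noindent$\cir2$ uses $e^{t-t^2}\le1+t$ for $t\ge-1/2$, as in \cite{cms}, and $e^{-s}\le1-s/2$ on $[0,1]$.

Multiply by $a_j$, sum, and apply \eqref{eq:regret} and $\ln(1+t)\le t$.
\end{proof}

\begin{theorem}\label{thm:det}
Under assumptions 1--4 and \eqref{eq:range}, a deterministic method finds an $\epsilon$-solution of \eqref{eq:task} with
\[
O\left(M\sqrt{\kappa\Big(1+\frac\delta\epsilon\ln M\Big)}+\frac{\kappa\delta}\epsilon\right)
\]
queries.
\end{theorem}

\begin{proof}
We check that the algorithm is a phase. Suppose $F_*\le0$. Then $x_*\in C$ at every step, and each null step decreases $\norm{z-x_*}^2$ by at least $\norm{u-z}^2>R^2/N$. So $C$ is never empty and there are fewer than $N$ null steps. Hence every report is correct.

In a serious step, Lemma~\ref{lem:parab} gives $\ell_j(y)=(1-\lambda)\ell_j(x)+\lambda\ell_j(u)\le(1-\lambda)\beta_{i_j}$. Since $\theta^2\rho^2=\tau^3R^2$,
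\begin{equation}\label{eq:beta}
\beta_i^+\le(1-\tau)\beta_i+\theta\delta+2\tau^3LR^2+\frac\vartheta{n_i}\sum_{j:\,i_j=i}\Gamma_j.
\end{equation}
Let $\Psi=\eta\ln\big(\frac1M\sum_ie^{\beta_i/\eta}\big)$. Then
\begin{align}
\Psi^+&\le_{\cir1}\eta\ln\Big(\frac1M\sum_ie^{(1-\tau)\beta_i/\eta}\Big)+\theta\delta+2\tau^3LR^2+\eta\ln\sum_ja_je^{\vartheta\Gamma_j/\eta}\notag\\
&\le_{\cir2}(1-\tau)\Psi+\tau\Big(\frac\delta\lambda+\frac{2LR^2}{N^2}+\frac{4\lambda LR^2}{NM}\Big)
\le_{\cir3}(1-\tau)\Psi+\frac{\tau\gamma}4.\label{eq:psi}
\end{align}
$\cir1$ uses \eqref{eq:beta}, the definition of $w$, and convexity of the exponential.

\noindent$\cir2$ uses concavity of $t^{1-\tau}$, Lemma~\ref{lem:sweep}, and $\theta\rho^2=\tau^2\lambda R^2$.

\noindent$\cir3$ holds because the bracket is at most $\gamma\big(\frac1{16}+\frac{4K}{N^2}+\frac{64K\chi}{NM}\big)\le\gamma\big(\frac1{16}+\frac1{16}+\frac18\big)$.

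Initially $\Psi\le\gamma+\delta$. After $2N$ serious steps,
\[
F(x)\le\max_i\beta_i\le\Psi+\eta\ln M\le1.01e^{-2}\gamma+\frac\gamma4+\frac\gamma{16}<\frac\gamma2.
\]
The phase makes at most $M+3N\cdot2M$ queries. Lemma~\ref{lem:phases} completes the proof.
\end{proof}

\begin{theorem}\label{thm:avg}
Let $F=\frac1M\sum_if_i$, with assumptions 1--4 and \eqref{eq:range} otherwise unchanged. Then a deterministic method finds an $\epsilon$-solution with $O(M\sqrt\kappa+\kappa\delta/\epsilon)$ queries.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:phases} holds with the average of the cuts in place of their maximum. In the algorithm, drop the middle term in the definition of $N$, take $w_i=1/M$ (so $n_i=1$), and take $C=\{v\in Q:\sum_j\ell_j(v)\le0\}$. Lemma~\ref{lem:parab}, the first inequality of \eqref{eq:sweep}, and the correctness of reports are unaffected.

Put $\Psi=\frac1M\sum_i\beta_i\ge F(x)$. In a serious step $\frac1M\sum_j\ell_j(y)\le(1-\lambda)\Psi$. Averaging the definition of $\beta_i^+$ gives
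\[
\Psi^+\le(1-\tau)\Psi+\theta\delta+2\tau^3LR^2+4\theta L\rho^2/M\le(1-\tau)\Psi+\tau\gamma/4,
\]
as in \eqref{eq:psi}. Hence $F(x)\le1.01e^{-2}\gamma+\gamma/4<\gamma/2$ after $2N$ serious steps.
\end{proof}

\begin{remark}
The method of Theorem~\ref{thm:avg} can visit the components in a fixed cyclic order. Apart from the initial linear minimization, its only auxiliary problems are projections onto the intersection of $Q$ with a ball or a half-space.
\end{remark}

\section{A randomized triangle method}\label{sec:rand}

To go below $\sqrt\kappa$ passes over the components we use lower models. Let $m_i$ be the maximum of the stored cuts of $f_i$, so that $m_i\le f_i$. For the current $x$ and a parameter $T>0$, define
\begin{gather*}
C=\{v\in Q:m_i(v)\le0\ \forall i\},\qquad H(v)=\frac{R^2}M\sum_ie^{m_i(v)/T},\\
J(v)=\tfrac12\norm{v-x_0}^2+H\big((1-\lambda)x+\lambda v\big).
\end{gather*}
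Throughout this section, $u$ is the minimizer of $J$ on $C$, $J_*=J(u)$, and $y,x^+$ are given by \eqref{eq:triangle}. They are recomputed whenever a cut is stored or $x$ changes. If $C$ becomes empty, the method reports $F_*>0$, which is then correct.

The term $H$ makes $J_*$ rise whenever a query exposes a relevant error in a model, however large the gradients are. We will show that the total rise over a phase is $O(R^2)$, so such errors are rare. Multiplicative weights then prevent them from falling repeatedly on one component. Reweighting of this kind goes back to \cite{clarkson}, and was combined with a mistake bound in \cite{ssw}. As in \cite{game}, one linearization of all components controls their values in a small ball.

\begin{mdframed}
\textbf{Given:} $x\in Q$ with $F(x)\le\gamma$. Put $\Lambda=1+\ln M$ and
\begin{gather*}
N=\Big\lceil\max\Big\{3\Lambda K^{1/3},\ 4\sqrt{K\Lambda/M},\ 768K\chi/M\Big\}\Big\rceil,\quad\tau=1/N,\quad\mu=\Lambda\tau,\\
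\lambda=\mu+48\chi,\quad\theta=\tau/\lambda,\quad\Delta=R/\sqrt N,\quad\eta=\frac\gamma{16\Lambda},\quad T=\gamma/\theta.
\end{gather*}

\textbf{Step 0:} Query each $f_i$ at $x$ and store the cuts. Set $b_i=0$.

\textbf{Step $k+1$:}
\begin{enumerate}
\item Let $w$ be the probability vector with $w_i\propto e^{b_i/\eta}$, and put $q_i=\frac12(w_i+\frac1M)$.
\item Set $z=u$. Query each $f_i$ at $(1-\mu)x+\mu z$ and store the cuts.
\item With probability $1/(M+1)$, go to 4. Otherwise draw $i\sim q$, query $(i,y)$, store the cut, and repeat 3.
\item Query each $f_i$ at $y$. Call the cuts $\ell_i$, and do not store them. Put
\begin{equation}\label{eq:zeta}
r_i=\min\Big\{\big(\ell_i(y)-m_i(y)-2\delta\big)_+,\ \frac\eta\theta\Big\},\qquad
\zeta_i=\frac{r_i}Te^{m_i(y)/T}.
\end{equation}
\item If
\begin{equation}\label{eq:test}
\norm{u-z}\le\Delta\qquad\text{and}\qquad\sum_iq_i\zeta_i\le\frac\tau{128},
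\end{equation}
the step is \emph{serious}: add $\theta r_i\mathbf 1\{m_i(y)>-T\}$ to each $b_i$, and replace $x$ by $x^+$. Otherwise it is \emph{null}. After $2N$ serious steps, return $x$.
\end{enumerate}
\end{mdframed}

The choice of parameters gives
\begin{equation}\label{eq:params}
\tau\le\mu\le\lambda<1,\qquad 3\theta\delta\le\frac{\tau\gamma}{16},\qquad
\frac\tau\mu\Big(\delta+\frac{L\mu^2\Delta^2}2\Big)\le\eta,\qquad 8K\lambda\le MN.
\end{equation}
Indeed, the left side of the third relation is $\delta/\Lambda+\Lambda K\gamma/(2N^3)\le(\frac1{100}+\frac1{54})\gamma/\Lambda$. For the fourth, both terms of $8K\lambda=8K\Lambda/N+384K\chi$ are at most $MN/2$.

\begin{lemma}\label{lem:step}
In a serious step, for every $i$,
\begin{equation}\label{eq:step}
f_i(x^+)\le(1-\theta)f_i(x)+\theta\big(m_i(y)+3\delta+r_i\big).
\end{equation}
\end{lemma}

\begin{proof}
If $r_i<\eta/\theta$, then $f_i(y)\le\ell_i(y)+\delta\le m_i(y)+3\delta+r_i$, and \eqref{eq:step} follows by convexity.

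Suppose $r_i=\eta/\theta$. Let $\ell$ be the cut of $f_i$ stored in part 2 of this step, and put $v=(1-\mu)x+\mu u$. This point is within $\mu\Delta$ of the point queried there, and
\[
v=\Big(1-\frac\mu\lambda\Big)x+\frac\mu\lambda y,\qquad x^+=\Big(1-\frac\tau\mu\Big)x+\frac\tau\mu v.
\]
Therefore
\[
f_i(x^+)\le_{\cir1}\Big(1-\frac\tau\mu\Big)f_i(x)+\frac\tau\mu\ell(v)+\eta
\le_{\cir2}(1-\theta)f_i(x)+\theta m_i(y)+\eta.
\]
$\cir1$ uses convexity, \eqref{eq:oracle} and \eqref{eq:params}.

\noindent$\cir2$ uses that $\ell$ is affine, $\ell(x)\le f_i(x)$ and $\ell(y)\le m_i(y)$.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $B_0=\gamma$ and $B_{s+1}=(1-\tau)B_s+\tau\gamma/16$. After $s\le2N$ serious steps,
\[
f_i(x)\le B_s+b_i,\qquad0\le b_i\le\gamma/4.
\]
In particular, a returned point satisfies $F(x)\le\gamma/2$, and throughout the phase
\begin{equation}\label{eq:four}
e^{f_i(x)/T}\le4,\qquad e^{m_i(y)/T}\le4.
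\end{equation}
\end{lemma}

\begin{proof}
Let $h_i\ge0$ be the increment of $b_i$ in a serious step. We prove the first inequality by induction. Since $m_i$ is convex and $m_i(u)\le0$,
\begin{equation}\label{eq:my}
m_i(y)\le(1-\lambda)f_i(x)\le(1-\lambda)(B_s+b_i).
\end{equation}
If $m_i(y)>-T$, then $r_i=h_i/\theta$. Otherwise $m_i(y)+r_i\le0$, because $r_i\le T$. In both cases
\[
m_i(y)+r_i\le(1-\lambda)(B_s+b_i)+h_i/\theta.
\]
Now \eqref{eq:step} and \eqref{eq:params} give $f_i(x^+)\le B_{s+1}+b_i+h_i$.

Next, $h_i\le\eta$ and $h_i\le e\theta T\zeta_i\le3\gamma\zeta_i$. Since $e^t\le1+2t$ on $[0,1]$, a serious step increases $\eta\ln\sum_ie^{b_i/\eta}$ by at most
\[
2\sum_iw_ih_i\le12\gamma\sum_iq_i\zeta_i\le\frac{3\tau\gamma}{32}.
\]
This quantity starts at $\eta\ln M\le\gamma/16$ and bounds every $b_i$. Hence $b_i\le\gamma/16+3\gamma/16$.

Finally, $B_{2N}+\gamma/4\le(e^{-2}+\frac1{16}+\frac14)\gamma<\gamma/2$. The bounds \eqref{eq:four} follow from \eqref{eq:my}, $B_s+b_i\le5T/4$ and $e^{5/4}<4$.
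\end{proof}

It remains to count the steps. Put
\[
p_i=\frac{R^2}{MT}e^{m_i(y)/T}.
\]
By optimality of $u$, there are $\xi_i\in\partial m_i(y)$ such that $\xi=\sum_ip_i\xi_i\in\partial H(y)$ satisfies $\ip{u-x_0+\lambda\xi}{v-u}\ge0$ on $C$. Equivalently,
\begin{equation}\label{eq:opt}
\tfrac12\norm{v-x_0}^2+H(y)+\lambda\ip\xi{v-u}\ge J_*+\tfrac12\norm{v-u}^2\qquad\forall v\in C.
\end{equation}
Let $\bar r_i,\bar\zeta_i$ be defined by \eqref{eq:zeta} with the true value $f_i(y)$ in place of $\ell_i(y)$. They do not depend on the oracle's next answer, and $\zeta_i\le\bar\zeta_i\le1/4$.

The next estimate is of the type used for dual coordinate ascent \cite{sdca}.

\begin{lemma}\label{lem:rise}
Storing a cut never decreases $J_*$. If the cut answers the query $(i,y)$ and $C$ remains nonempty, then $J_*$ increases by at least $R^2\bar\zeta_i/(2M)$.
\end{lemma}

\begin{proof}
A new cut can only increase $J$ and shrink $C$. This proves the first claim.

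Let $\ell$ be the new cut. Put $a(v)=m_i(y)+\ip{\xi_i}{v-y}$, $g=\nabla\ell-\xi_i$ and $E=\ell(y)-m_i(y)$. By \eqref{eq:oracle},
\[
a(v)\le f_i(v)\le\ell(v)+\frac L2\norm{v-y}^2+\delta\qquad\forall v\in\R^n.
\]
Taking $v=y-g/L$ gives $\norm g^2\le2L(E+\delta)$.

In the new function $J^{\rm new}$, bound each exponential below by its tangent at the old value of its argument. Bound the model of $f_i$ below by $\ell$, and every other model $m_{i'}$ by its tangent at $y$ with slope $\xi_{i'}$. For $v\in C$ we obtain
\begin{align*}
J^{\rm new}(v)-J_*&\ge_{\cir1}\tfrac12\norm{v-u}^2+p_i\big(E+\lambda\ip g{v-u}\big)\\
&\ge p_iE-p_i^2\lambda^2L(E+\delta)\ge_{\cir2}\tfrac12p_i(E-\delta).
\end{align*}
$\cir1$ follows from \eqref{eq:opt}.

\noindent$\cir2$ uses $E+\delta\ge0$ and $p_i\lambda^2L\le4K\lambda/(MN)\le1/2$, by \eqref{eq:four} and \eqref{eq:params}.

Since $E-\delta\ge f_i(y)-m_i(y)-2\delta$ and the increase is nonnegative, it is at least $p_i\bar r_i/2=R^2\bar\zeta_i/(2M)$.
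\end{proof}

A move of $x$ can decrease $J_*$. The key point is that these decreases telescope.

\begin{lemma}\label{lem:budget}
As long as $C$ is nonempty, the sum of all increases of $J_*$ caused by storing cuts after Step 0 is at most $11R^2$.
\end{lemma}

\begin{proof}
Put $\widehat H(v)=\frac{R^2}M\sum_ie^{f_i(v)/T}\ge H(v)$. Consider the move from $x$ to $x^+$ in a serious step. It leaves $C$ and $H$ unchanged, and the argument of $H$ in $J(v)$ becomes
\[
y+\lambda(v-u)+(1-\lambda)\theta(y-x).
\]
By $\xi\in\partial H(y)$ and \eqref{eq:opt}, the new minimal value $J_*^+$ satisfies
\begin{equation}\label{eq:move}
J_*^+-J_*\ge(1-\lambda)\theta\ip\xi{y-x}\ge(1-\lambda)\theta\big(H(y)-\widehat H(x)\big).
\end{equation}
On the other hand,
\begin{align*}
\widehat H(x^+)&\le_{\cir1}(1-\theta)\widehat H(x)+\theta\frac{R^2}M\sum_ie^{m_i(y)/T}\Big(1+\frac{2(3\delta+r_i)}T\Big)\\
&\le_{\cir2}(1-\theta)\widehat H(x)+\theta H(y)+\tau R^2.
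\end{align*}
$\cir1$ uses \eqref{eq:step}, convexity of the exponential, and $(3\delta+r_i)/T\le1$.

\noindent$\cir2$ uses $3\delta/T\le\tau/16$, \eqref{eq:four}, and $\frac1M\sum_i\zeta_i\le\tau/64$ from \eqref{eq:test}.

Together with \eqref{eq:move}, this g\mbox{ives}
\[
J_*^+-J_*\ge(1-\lambda)\big(\widehat H(x^+)-\widehat H(x)-\tau R^2\big).
\]
There are at most $2N$ moves, and $0\le\widehat H(x)\le4R^2$. So all the moves together lower $J_*$ by at most $6R^2$. Since $0\le J_*\le R^2/2+4R^2$ at all times, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:rand}
Under assumptions 1--4 and \eqref{eq:range}, a randomized method stops almost surely and returns an $\epsilon$-solution of \eqref{eq:task}. Its expected number of queries is
\[
O\left(\big(M\kappa^{1/3}+\sqrt{M\kappa}\big)\ln M+\frac{\kappa\delta}\epsilon\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:correct}, the outcome of a phase is always correct. We count its null steps.

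At the start of a step, $z$ minimizes the $1$-strongly convex function $J$ on $C$. Until the test, $J$ only grows and $C$ only shrinks. So by the time of the test, $J_*$ has risen by at least $\frac12\norm{u-z}^2$. By Lemma~\ref{lem:budget}, the first condition in \eqref{eq:test} fails at most $22N$ times.

Let $\Sigma$ be the sum of the numbers $\bar\zeta_i$ over all queries made in part 3, each evaluated just before its query. At most one of these queries makes $C$ empty. By Lemmas~\ref{lem:rise} and~\ref{lem:budget}, $\Sigma\le22M+1/4\le23M$ on every run.

Condition on the history before one coin toss in part 3, and put $Z=\sum_iq_i\bar\zeta_i$. The expected contribution of this toss to $\Sigma$ is $MZ/(M+1)$. Since $\zeta_i\le\bar\zeta_i$, the probability that the toss leads to a failure of the second condition in \eqref{eq:test} is at most
\[
\frac{\mathbf 1\{Z>\tau/128\}}{M+1}\le\frac{128NZ}{M+1}.
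\]
Summing over the tosses, the expected number of such failures is at most $(128N/M)\,\mathbb E\Sigma\le2944N$.

The expected number of steps is therefore at most $3000N$. Given its past, each step costs at most $3M$ queries in expectation. So a phase costs $O(MN)$ queries in expectation, and Lemma~\ref{lem:phases} completes the proof.
\end{proof}

\begin{remark}
As observed in \cite{tyurin}, a problem with functional constraints and a known optimal value is of the form \eqref{eq:task}. For such a problem, Theorems~\ref{thm:det} and~\ref{thm:rand} give a point whose objective error and constraint violations are at most $\epsilon$. No Slater condition or bound on the multipliers is needed.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $\kappa\ge64$ and $0\le\delta\le\epsilon$. Consider methods for \eqref{eq:task} under assumptions 1--4, in sufficiently large dimension.
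\begin{enumerate}
\item A randomized method that finds an $\epsilon$-solution with probability at least $2/3$ needs $\Omega(M\kappa^{1/3}+\sqrt{M\kappa}+\kappa\delta/\epsilon)$ queries in the worst case.
\item A deterministic method needs $\Omega(M\sqrt\kappa+\kappa\delta/\epsilon)$ queries. The same holds for the average of the components.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. By Markov's inequality, part 1 also bounds the expected cost of a method that is always correct. Together with Theorems~\ref{thm:det}--\ref{thm:rand}, this proves the table in the introduction.

\begin{corollary}\label{cor:lip}
Let assumptions 1--3 hold, let each $f_i$ be $G$-Lipschitz on $\R^n$, and let a query return its exact value and some subgradient. For $\epsilon\le GR/8$, the dimension-free deterministic query complexity of minimizing $\frac1M\sum_if_i$ is
\[
\Theta\left(\frac{MGR}\epsilon+\frac{G^2R^2}{\epsilon^2}\right).
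\]
For $\max_if_i$ the same lower bound holds, and the upper bound holds with its first term multiplied by $\sqrt{\ln M}$.
\end{corollary}

\begin{proof}
The subgradient cut at $y$ satisfies
\begin{equation}\label{eq:lip}
0\le f_i(v)-\ell(v)\le2G\norm{v-y}\le\frac L2\norm{v-y}^2+\frac{2G^2}L.
\end{equation}
Apply Theorems~\ref{thm:det} and~\ref{thm:avg} with $\delta=\epsilon/200$ and $L=400G^2/\epsilon$. The lower bounds are instances (c) and (d) of Appendix~\ref{app}.
\end{proof}

\begin{remark}
For $M\le GR/\epsilon$, a deterministic method that visits the components cyclically thus attains the $O(G^2R^2/\epsilon^2)$ query complexity of the stochastic subgradient method on nonsmooth averages.
\end{remark}

\section{Conclusion}

In the Euclidean setting, for $\delta\le\epsilon/200$, we determined the dimension-free query complexity of the minimax problem with a $(\delta,L)$-oracle, up to logarithms of $M$. For deterministic and for randomized methods, inexactness adds the single term $\kappa\delta/\epsilon$, which is the same as for one function.

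The methods need $L$, $\delta$ and $R$ as input, and they use \eqref{eq:oracle} at points outside $Q$. The bounds count queries and not arithmetic operations. In particular, the randomized method solves an auxiliary convex problem after each random query. We leave open whether the logarithms can be removed, and whether the results extend to general prox-functions.

\appendix
\section{Proof of the lower bounds}\label{app}

Instances (a) and (b) follow \cite{ball,ws}, instance (c) follows \cite{ny,dgn}, and instance (d) follows \cite{ws}. We include the proofs to check that they apply under our assumptions. After scaling, $R=1$. Take $x_0=0$ and let $Q$ be the unit ball. The oracle returns exact values and (sub)gradients.

\paragraph{Hidden vectors.} Instances (a)--(c) use a uniformly random orthonormal family of $m$ vectors and a threshold $\omega>0$. In each case we describe a simulated oracle that reveals at most one vector per query and whose answers depend only on the revealed vectors.

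Given the simulated history, an unrevealed vector $v$ is uniform on the unit sphere orthogonal to the revealed ones. So $\mathbb E\ip vy^2\le1/(n-m)$ for the next query or output $y$. Fix a query budget and take $n$ large. By Chebyshev's inequality and a union bound, with probability at least $0.99$ we have $|\ip vy|<\omega/2$ for every such $y$ and every $v$ not revealed before it. On this event the simulated answers will equal the true ones, so the two runs coincide.

For orthonormal $v_1,\dots,v_S$, a number $a>0$ and $\omega=a/(4S)$, define the links
\[
\varphi_j(x)=\frac L8\big(\ip{v_{j-1}}x-\ip{v_j}x-\omega\big)_+^2,\qquad j=1,\dots,S,
\]
where $\ip{v_0}x$ stands for the constant $a$. Any sum of distinct links is convex with an $L$-Lipschitz gradient. All links vanish at $a\sum_jv_j$. On the event above, a link $\varphi_j$ with $j\ge2$ vanishes near a query if neither of its vectors was revealed before that query. If $|\ip{v_S}x|<\omega/2$, the $S$ expressions in parentheses sum to at least $a/2$, so
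\begin{equation}\label{eq:links}
\max_j\varphi_j(x)\ge\frac{La^2}{32S^2},\qquad\sum_j\varphi_j(x)\ge\frac{La^2}{32S}.
\end{equation}

\paragraph{(a) The term $M\kappa^{1/3}$.} Take $S=\lfloor(\kappa/64)^{1/3}\rfloor$ and $a=S^{-1/2}$. Assign each link to an independent uniformly random component, and let $f_i$ be the sum of its links. Then $F_*=0$.

Once $v_1,\dots,v_{j-1}$ have been revealed, the simulated oracle reveals $v_j$ at the next query to the owner of link $j$. Its answers omit all later links. Given the past, stage $j$ ends within $M/8$ queries with probability at most $1/8$. To finish all stages within $SM/16$ queries, at least half of them must be this short. By Markov's inequality this has probability at most $1/4$. If $v_S$ is not revealed, then on the event above \eqref{eq:links} gives $F\ge L/(32S^3)\ge2\epsilon$ at the output.

\paragraph{(b) The term $\sqrt{M\kappa}$.} If $\kappa<64M$, this term is covered by (a). Otherwise take $S=\lfloor\sqrt{\kappa/(64M)}\rfloor$ and $a=(MS)^{-1/2}$. Give each component its own $S$ vectors, and let it be the sum of their links. Again $F_*=0$.

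The $j$th query to a component reveals its $j$th vector. After fewer than $MS$ queries, some last vector is unrevealed, and \eqref{eq:links} gives $F\ge L/(32MS^2)\ge2\epsilon$.

\paragraph{(c) The term $\kappa\delta/\epsilon$.} For $G\ge2\epsilon$, take $S=\lfloor G^2/(4\epsilon^2)\rfloor$, $a=S^{-1/2}$ and $\omega=a/(4S)$. Let every component equal
\[
f(x)=G\max_{j\le S}\big(-\ip{v_j}x-j\omega\big).
\]
The $j$th query reveals $v_j$. On the event above, all later pieces lie strictly below piece $j$ at that query. After fewer than $S$ queries the output has $f\ge-G(S+\frac12)\omega\ge-3Ga/8$, whereas $\min_Qf\le-Ga$. The error is at least $5Ga/8>\epsilon$.

This gives the bound $\Omega(G^2/\epsilon^2)$. For $G^2=L\delta/2$, the oracle is a $(\delta,L)$-oracle by \eqref{eq:lip}, and $S=\lfloor\kappa\delta/(8\epsilon)\rfloor$. If $\kappa\delta<8\epsilon$, the term is covered by (a) or (d).

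\paragraph{(d) The deterministic terms.} Take $S=\lfloor\sqrt{\kappa/32}\rfloor$ and $a=S^{-1/2}$, and use the links $\frac L8(\ip{v_{j-1}}x-\ip{v_j}x)^2$. Split the queries into $S$ rounds of $\lfloor M/2\rfloor$. At the end of round $j$, choose a unit vector $v_j$ orthogonal to the earlier vectors and to all queries so far. For $j=S$, make it orthogonal to the output too. Add link $j$ to every component that was not queried in round $j$.

Queries in round $j$ are answered from the links before $j$. This agrees with the final functions, because a queried component does not contain link $j$ and later links have zero value and gradient at the query. The maximum and the average both have minimum $0$. Each link belongs to at least half of the components, so at the output both objectives are at least
\[
\frac12\cdot\frac{La^2}{8S}=\frac L{16S^2}\ge2\epsilon.
\]
This gives $\Omega(M\sqrt\kappa)$.

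For Corollary~\ref{cor:lip}, take $S=\lfloor G/(8\epsilon)\rfloor$, $a=S^{-1/2}$, and the links $\frac G{2\sqrt S}|\ip{v_{j-1}}x-\ip{v_j}x|$, with subgradient zero wherever a link vanishes. The components are $G$-Lipschitz, and at the output both objectives are at least $G/(4S)\ge2\epsilon$. This gives $\Omega(MG/\epsilon)$. \qed

\end{document}
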